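# A Short Proof that the Discounted WL Distance Converges to the OTC Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled graphs can be compared by coupling their random walks. Two distances built this way are the Weisfeiler-Lehman (WL) distance and the optimal transition coupling (OTC) distance. Brugère, Wan and Wang (2024) unified them by proving that, for stationary Markov chains, the *$\delta$-discounted WL distance* tends to the OTC distance as $\delta\to0$. We give a short proof of this theorem directly from the definitions, for all finite stationary chains and all costs. One step of any Markovian coupling, observed at a random time, defines a point of a fixed polytope, and the theorem reduces to an affine inequality at the vertices. The proof uses no dynamic programming, fixed point theorem or optimal coupling. It also gives the rate $O(\delta)$ and applies to every *Optimal Transport Markov (OTM)* distance. A four-state example shows that the rate is sharp and that the WL and OTC distances differ, answering a question of the same authors.

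## 1 Introduction

A directed graph with node attributes carries a random walk, so any distance between Markov chains gives a way to compare such graphs. Optimal transport suggests running the two walks jointly and minimizing the expected cost between their positions. The WL distance (Chen et al., 2022, 2023) measures this cost at a fixed late time. The OTC distance (O'Connor et al., 2022) measures it under a stationary joint walk.

Brugère et al. (2024) placed both in the framework of OTM distances, where the cost is measured at an independent random time. A geometric time with parameter $\delta$ gives their discounted WL distance $d^{(\infty)}_{\mathrm{WL},\delta}$. The WL distance is a limit of OTM distances almost by definition. The main theorem behind the unification (Theorem 4.6 there; we use the arXiv numbering) says that the OTC distance is one too: for stationary chains,

$$
d_{\mathrm{OTC}}(\mathcal X,\mathcal Y)=\lim_{\delta\to0}d^{(\infty)}_{\mathrm{WL},\delta}(\mathcal X,\mathcal Y). \tag{1}
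$$

**Our contributions.** We give a simpler proof of (1) in Section 3 and examine its sharpness in Section 4.

1. The proof consists of two lemmas of a few lines each. Its only outside ingredient is that a bounded polyhedron is the convex hull of finitely many points. Reducible and periodic chains need no separate treatment.
2. The same argument bounds the gap between the OTC distance and any OTM distance. In (1), the gap is $O(\delta)$.
3. We exhibit irreducible aperiodic chains, with a metric cost, whose WL, discounted WL and OTC distances are $0$, $1-\delta$ and $1$. Brugère et al. (2024, Section 4.3) observed numerically that the WL and OTC distances seem to differ, but left the question open.

**Relation to the proof of Brugère et al. (2024).** The original proof first shows that the discounted problem has a time homogeneous optimal coupling (Proposition 4.4). This rests on a finite-depth Bellman recursion, a passage to infinite depth, and Banach's fixed point theorem (Propositions 4.7, 4.3 and 4.8). It then extracts convergent subsequences of the optimal kernels and of their discounted state distributions, and shows that the limiting distribution is invariant for the limiting kernel.

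We keep their easy upper bound and their use of the state distribution at the random time. Recording the *next* state as well makes all the constraints linear. We can then work with an arbitrary coupling, which removes the need for those four propositions. The vertex inequality replaces the limiting argument.

**Relation to occupation measures.** Encoding a controlled chain by its one-step frequencies, and recovering a kernel by division, goes back to Manne (1960). For a geometric time, our variable $\gamma$ is the *occupancy coupling* of Calo et al. (2024), and (K2) below is their transition coherence constraint. This is the closest earlier construction. One could also derive (1) by passing to the limit in their linear program. They obtain that program from the dynamic programming theorem of Moulos (2021) and an exact characterization of occupancy couplings, and we need neither. For reversible chains and symmetric $\gamma$, conditions (K1) and (K2) describe the weight joinings of Hoàng et al. (2025).

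Our quantity $\tau(p)$ is, within a factor of two, the *impatience* used by Renault (2013) and Renault and Venel (2012) to study long-run values. The vertex argument is an elementary instance of the idea behind Hoffman's (1952) error bound. For decision processes with finitely many actions, the vanishing discount limit is classical (Blackwell, 1962). No theorem from these works is used below.

## 2 Preliminaries

The proofs of the numbered results are given in full in Appendix A.

### 2.1 Markov Chains and Couplings

A finite Markov chain $\mathcal X=(\mathbf X,m^{\mathbf X}_\bullet,\nu^{\mathbf X})$ has a finite state space $\mathbf X$, a transition distribution $m^{\mathbf X}_x$ for each $x\in\mathbf X$, and an initial distribution $\nu^{\mathbf X}$. It is *stationary* if $\sum_x\nu^{\mathbf X}(x)\,m^{\mathbf X}_x=\nu^{\mathbf X}$. Time is indexed by $\mathbb N=\{0,1,\dots\}$.

Given two chains $\mathcal X,\mathcal Y$, we put $\mathbf S=\mathbf X\times\mathbf Y$ and fix a cost $C:\mathbf S\to\mathbb R_+$. We write $\langle C,\pi\rangle=\sum_zC(z)\pi(z)$.

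**Markovian couplings.** Let $\mathcal C(\alpha,\beta)$ be the set of distributions on $\mathbf S$ with marginals $\alpha$ and $\beta$. A *Markovian coupling* of $\mathcal X$ and $\mathcal Y$ is a Markov chain $Z_t=(X_t,Y_t)$ whose initial law lies in $\mathcal C(\nu^{\mathbf X},\nu^{\mathbf Y})$ and whose transition kernels satisfy

$$
R_t((x,y),\cdot)\in\mathcal C(m^{\mathbf X}_x,m^{\mathbf Y}_y)\qquad\text{for all }t,x,y.
$$

In particular, $(X_t)$ and $(Y_t)$ are realizations of $\mathcal X$ and $\mathcal Y$. We call the coupling *stationary* if all $R_t$ equal one kernel $R$ and the initial law is invariant under $R$. For stationary chains, the independent coupling is an example.

### 2.2 Distances between Markov Chains

We omit $\mathcal X,\mathcal Y,C$ from the notation for distances.

**The OTM distances.** For a distribution $p$ on $\mathbb N$,

$$
d^{\,p}_{\mathrm{OTM}}=\inf_{(Z_t)}\ \mathbb E\,C(Z_T),
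$$

where $(Z_t)$ ranges over Markovian couplings and $T\sim p$ is independent of $(Z_t)$.

**The WL and discounted WL distances.** For $\delta\in(0,1]$, let $\mathbb P(T_\delta=t)=\delta(1-\delta)^t$. The choices $T=k$, $T=\min(T_\delta,k)$ and $T=T_\delta$ define $d^{(k)}_{\mathrm{WL}}$, $d^{(k)}_{\mathrm{WL},\delta}$ and $d^{(\infty)}_{\mathrm{WL},\delta}$, respectively. For stationary chains, $d^{(\infty)}_{\mathrm{WL}}=\sup_kd^{(k)}_{\mathrm{WL}}$.

**The OTC distance.** For stationary chains, $d_{\mathrm{OTC}}$ is the infimum of $\mathbb E\,C(Z_0)$ over stationary Markovian couplings.

### 2.3 Polytopes

We use one standard fact (Ziegler, 1995, Theorem 1.1): *a bounded subset of $\mathbb R^d$ defined by finitely many non-strict affine inequalities is the convex hull of finitely many points*, its vertices.

## 3 The OTC Distance as a Limit of OTM Distances

For a distribution $p$ on $\mathbb N$, set $p(-1)=0$ and

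$$
\tau(p)=\sum_{t\ge0}\big(p(t)-p(t-1)\big)^+=\sum_{t\ge0}\big(p(t-1)-p(t)\big)^+\in[0,1]. \tag{2}
$$

The two sums agree because the differences $p(t)-p(t-1)$ sum to zero. The number $\tau(p)$ is the total variation distance between the laws of $T\sim p$ and $T+1$. If $p$ is nonincreasing, then $\tau(p)=p(0)$, so the law of $T_\delta$ has $\tau=\delta$.

**Theorem 3.1 (Convergence to the OTC distance).** *Let $\mathcal X,\mathcal Y$ be finite stationary Markov chains. There is a constant $\kappa$, depending only on the two chains, such that for every cost $C$ and every distribution $p$ on $\mathbb N$,*

$$
0\le d_{\mathrm{OTC}}-d^{\,p}_{\mathrm{OTM}}\le\kappa\,\|C\|_\infty\,\tau(p). \tag{3}
$$

*In particular, $0\le d_{\mathrm{OTC}}-d^{(\infty)}_{\mathrm{WL},\delta}\le\kappa\|C\|_\infty\delta$, and*

$$
d_{\mathrm{OTC}}=\lim_{\delta\to0}d^{(\infty)}_{\mathrm{WL},\delta}=\lim_{\delta\to0}\lim_{k\to\infty}d^{(k)}_{\mathrm{WL},\delta}.
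$$

The proof describes a single step of a coupling by three quantities: the law $\pi$ of the current state, the joint law $\gamma$ of the current and next states, and a bound $e$ on how much the step changes $\pi$.

**Definition 1 (One-step polytope).** For stationary $\mathcal X,\mathcal Y$, let $K$ be the set of triples $(\pi,\gamma,e)\in[0,1]^{\mathbf S}\times[0,1]^{\mathbf S\times\mathbf S}\times[0,1]$ such that:

- **(K1)** $\pi$ has marginals $\nu^{\mathbf X}$ and $\nu^{\mathbf Y}$;
- **(K2)** for each $z=(x,y)$, the row $\gamma(z,\cdot)$ has marginals $\pi(z)\,m^{\mathbf X}_x$ and $\pi(z)\,m^{\mathbf Y}_y$;
- **(K3)** for each $z'$, we have $-e\le\sum_z\gamma(z,z')-\pi(z')\le e$.

These are finitely many affine conditions, so $K$ is a polytope. It depends on neither $C$ nor $p$. The second inequality in (3) is the combination of the next two lemmas.

**Lemma 3.2 (Every coupling gives a point of $K$).** *For any Markovian coupling $(Z_t)$ and any independent $T\sim p$,*

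$$
\big(\mathrm{law}(Z_T),\ \mathrm{law}(Z_T,Z_{T+1}),\ \tau(p)\big)\in K.
$$

**Lemma 3.3 (Every point of $K$ bounds $d_{\mathrm{OTC}}$).** *There is a constant $\kappa$, depending only on $K$, such that*

$$
d_{\mathrm{OTC}}\le\langle C,\pi\rangle+\kappa\,\|C\|_\infty\,e\qquad\text{for all }(\pi,\gamma,e)\in K. \tag{4}
$$

Both lemmas and the theorem are proved in Appendix A.1.

## 4 Sharpness and Relationship with the WL Distance

This section is not needed for Theorem 3.1. It shows that one pair of chains has a gap of exactly $\tau(p)$ for every $p$.

**Example 1 (Two shift registers).** Let $\mathbf X=\mathbf Y=\{0,1\}^2$, and let $C$ be the Hamming distance. With $U$ a fresh fair bit at each step, the chains move by

$$
\mathcal X:\ (a,b)\mapsto(b,U),\qquad\qquad\mathcal Y:\ (a,b)\mapsto(1-b,U).
$$

From any state, each chain is uniformly distributed after two steps. Both are therefore irreducible and aperiodic, and we start them from their uniform stationary distribution.

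**Proposition 4.1 (An exact gap).** *In Example 1, $d_{\mathrm{OTC}}=1$ and $d^{\,p}_{\mathrm{OTM}}=1-\tau(p)$ for every $p$. In particular,*

$$
d^{(\infty)}_{\mathrm{WL}}=0,\qquad d^{(\infty)}_{\mathrm{WL},\delta}=1-\delta,\qquad d_{\mathrm{OTC}}=1.
$$

Thus the order $\delta$ in Theorem 3.1 cannot be improved. Moreover, the OTC distance and the discounted WL distances with $0<\delta<1$ distinguish a pair of chains that the WL distance does not. Theorem 3.1 and Proposition 4.1 also give, respectively, the "if" and "only if" parts of the following statement.

**Corollary 4.2 (Which random times recover the OTC distance).** *A sequence $(p_n)$ satisfies $d^{\,p_n}_{\mathrm{OTM}}\to d_{\mathrm{OTC}}$ for all finite stationary chains and all costs if and only if $\tau(p_n)\to0$.*

## 5 Concluding Remarks

The memoryless property of the geometric distribution makes the discounted WL distance easy to compute, but the limit (1) does not depend on it. All that matters is that $T_\delta$ and $T_\delta+1$ have nearly the same law.

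**Limitations.** The vertex argument requires finite state spaces, and $\kappa$ cannot be bounded in terms of their sizes alone. To see this, take two chains on $\{0,1\}$ with uniform initial laws and cost $\mathbf 1_{x\ne y}$. Let $\mathcal X$ switch state with probability $\eta>0$, and let $\mathcal Y$ never move. Under any Markovian coupling, $c_t=\mathbb E\,C(Z_t)$ satisfies $c_{t+1}=\eta+(1-2\eta)c_t$, so $d_{\mathrm{OTC}}=1/2$. Starting from $X_0=Y_0$ gives $c_t\le\eta t$, and hence $d^{(\infty)}_{\mathrm{WL},\delta}\le\eta/\delta$. For $\eta=\delta/4$ the gap is at least $1/4$.

## References

- D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33:719–726, 1962.
- T. Brugère, Z. Wan, and Y. Wang. Distances for Markov chains, and their differentiation. In *Algorithmic Learning Theory*, PMLR 237, 2024. arXiv:2302.08621.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz, and J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2406.04056.
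- S. Chen, S. Lim, F. Mémoli, Z. Wan, and Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. In *International Conference on Machine Learning*, pages 3371–3416, 2022.
- S. Chen, S. Lim, F. Mémoli, Z. Wan, and Y. Wang. The Weisfeiler-Lehman distance: reinterpretation and connection with GNNs. arXiv:2302.00713, 2023.
- P. N. Hoàng, K. McGoff, A. B. Nobel, Y. Xiang, and B. Yi. Optimal graph joining with applications to isomorphism detection and identification. arXiv:2511.14862, 2025.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.
- A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6:259–267, 1960.
- V. Moulos. Bicausal optimal transport for Markov chains via dynamic programming. In *IEEE International Symposium on Information Theory*, pages 1688–1693, 2021.
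- K. O'Connor, K. McGoff, and A. B. Nobel. Optimal transport for stationary Markov chains via policy iteration. *Journal of Machine Learning Research*, 23(45):1–52, 2022.
- J. Renault. General limit value in dynamic programming. arXiv:1301.0451, 2013.
- J. Renault and X. Venel. A distance for probability spaces, and long-term values in Markov decision processes and repeated games. arXiv:1202.6259, 2012.
- G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## A Proofs and Technical Details

### A.1 Proofs from Section 3

**Proof of Lemma 3.2.** For each fixed $t$, the pair $\big(\mathrm{law}(Z_t),\mathrm{law}(Z_t,Z_{t+1})\big)$ satisfies (K1) because $\mathcal X$ and $\mathcal Y$ are stationary. It satisfies (K2) by the definition of a Markovian coupling. Both conditions are affine, so they survive averaging with weights $p(t)$. The quantity in (K3) is

$$
\mathbb P(Z_{T+1}=z')-\mathbb P(Z_T=z')=\sum_{t\ge0}\big(p(t-1)-p(t)\big)\,\mathbb P(Z_t=z'),
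$$

which lies in $[-\tau(p),\tau(p)]$ by (2). $\square$

**Proof of Lemma 3.3.** Since $K$ has finitely many vertices, we can choose $\kappa>0$ so that $\kappa e\ge1$ at every vertex with $e>0$. Inequality (4) is affine in $(\pi,\gamma,e)$, so it suffices to check it at the vertices.

At a vertex with $e>0$, we have $d_{\mathrm{OTC}}\le\|C\|_\infty\le\kappa\|C\|_\infty e$ and $\langle C,\pi\rangle\ge0$, so (4) holds.

At any point with $e=0$, define for $z=(x,y)$

$$
R(z,\cdot)=\begin{cases}\gamma(z,\cdot)/\pi(z),&\pi(z)>0,\\[2pt] m^{\mathbf X}_x\otimes m^{\mathbf Y}_y,&\pi(z)=0.\end{cases}
$$

By (K2), $R(z,\cdot)\in\mathcal C(m^{\mathbf X}_x,m^{\mathbf Y}_y)$ and $\gamma(z,\cdot)=\pi(z)R(z,\cdot)$ in both cases. Condition (K3) now reads $\pi R=\pi$. Together with (K1), this makes the chain with initial law $\pi$ and kernel $R$ a stationary Markovian coupling. Hence $d_{\mathrm{OTC}}\le\langle C,\pi\rangle$. $\square$

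**Proof of Theorem 3.1.** A stationary Markovian coupling has $\mathbb E\,C(Z_T)=\mathbb E\,C(Z_0)$, so $d^{\,p}_{\mathrm{OTM}}\le d_{\mathrm{OTC}}$. For an arbitrary Markovian coupling, the two lemmas give

$$
d_{\mathrm{OTC}}\le\mathbb E\,C(Z_T)+\kappa\|C\|_\infty\tau(p).
$$

Taking the infimum proves (3), and the choice $T=T_\delta$ gives the first limit.

Replacing $T_\delta$ by $\min(T_\delta,k)$ changes the expected cost of any coupling by at most $\|C\|_\infty\,\mathbb P(T_\delta>k)=\|C\|_\infty(1-\delta)^{k+1}$. Hence $d^{(k)}_{\mathrm{WL},\delta}\to d^{(\infty)}_{\mathrm{WL},\delta}$ as $k\to\infty$, which gives the iterated limit. $\square$

### A.2 Proofs from Section 4

**Proof of Proposition 4.1.** Given a Markovian coupling, write $X_t=(A_t,B_t)$, $Y_t=(A'_t,B'_t)$ and $q_t=\mathbb P(A_t\ne A'_t)$. Since $A_{t+1}=B_t$ and $A'_{t+1}=1-B'_t$, we have $B_t\ne B'_t$ exactly when $A_{t+1}=A'_{t+1}$. Therefore

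$$
\mathbb E\,C(Z_t)=1+q_t-q_{t+1}.
$$

For a stationary coupling $q_t$ is constant, so $d_{\mathrm{OTC}}=1$. For any coupling, (2) gives

$$
\mathbb E\,C(Z_T)=1-\sum_{t\ge0}\big(p(t-1)-p(t)\big)\,q_t\ \ge\ 1-\tau(p). \tag{5}
$$

To attain equality, let $s_t=1$ if $p(t-1)>p(t)$, and $s_t=0$ otherwise. Take independent fair bits $\xi_0,\xi_1,\dots$ and, with $\oplus$ denoting addition modulo $2$, set

$$
X_t=(\xi_t,\ \xi_{t+1}),\qquad Y_t=(\xi_t\oplus s_t,\ \xi_{t+1}\oplus s_{t+1}\oplus1).
$$

Both initial states are uniform. From time $t$ to time $t+1$, the first coordinates follow the rules of Example 1. The new second coordinates are $\xi_{t+2}$ and $\xi_{t+2}\oplus s_{t+2}\oplus1$. Each is fair, and the pair is independent of the past. This is therefore a Markovian coupling, and it has $q_t=s_t$, so equality holds in (5).

Finally, a point mass has $\tau=1$, so $d^{(k)}_{\mathrm{WL}}=0$ for every $k$. The law of $T_\delta$ has $\tau=\delta$, so $d^{(\infty)}_{\mathrm{WL},\delta}=1-\delta$. $\square$
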